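\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Emp}{\hat{\mathbf{P}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sugeno Classification with Unknown Utilities:\\ Optimal Learning in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sugeno classifier consists of a monotone utility function for each of $m$ attributes, a capacity, and a threshold. Existing learning methods fix the utilities beforehand, search for them heuristically, or solve an intractable optimization problem. We show that one can compete with the best joint choice of all these components in polynomial time, and that doing so costs only a constant factor in the amount of data. For every distribution, with arbitrary label noise, our algorithm reaches excess risk $\varepsilon$ with probability $1-\delta$ from
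$O\big(\big(\binom{m}{\lfloor m/2\rfloor}+\log(1/\delta)\big)/\varepsilon^2\big)$
examples, which is optimal. Its running time is polynomial in the number of examples, with an exponent independent of $m$, and the classifier it returns is monotone on all of $\mathbb{R}^m$. This classifier is obtained from a semidefinite program and is not itself a Sugeno classifier. We show that this cannot be avoided: under the randomized Exponential Time Hypothesis, a learner that returns Sugeno classifiers cannot run in time $(1/\varepsilon)^{o(m)}$, even for noise-free data and $2$-maxitive capacities. The algorithm extends to ordinal classification.
\end{abstract}

\section{Introduction}

Aggregation functions from multi-criteria decision making are attractive as model classes for machine learning, not least because they are monotone by construction: improving an alternative never worsens its evaluation \cite{TCDH,SMP}. Such a model has three layers. Utility functions put the attributes on a common scale, an aggregation function merges the utilities, and a threshold turns the result into a decision. Each layer is usually easy to fit once the others are given. In applications, however, none of them is given.

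Our starting point is the work of Abbaszadeh and H\"ullermeier \cite{AH}, who use the Sugeno integral \cite{Sug} as the middle layer. They show that the resulting class has VC dimension at least
\[
W=\binom{m}{\lfloor m/2\rfloor},
\]
where $m$ is the number of attributes. They fit the layers one after another. The utilities are set to empirical distribution functions, without looking at the labels, and the threshold and the capacity are then found by two linear programs. This procedure works well on benchmark data, but it has no guarantee relative to the best Sugeno classifier. Can any efficient method give such a guarantee, and if so, from the roughly $W$ examples that are needed anyway?

Earlier work gives little reason for optimism. Other methods for fitting the capacity also take the utilities as given \cite{BGJ,Baaj}. With free utilities, the Sugeno classifier is the non-compensatory sorting model with two categories \cite{BM}. Deciding whether this model fits a data set is NP-hard \cite{Bel}, and it is learned by integer programming, heuristics, or SAT and MaxSAT solvers \cite{SMP,Tli}. Exhaustive search takes time $n^{O(m)}$ on $n$ examples. In learning theory, there are efficient algorithms for several classes of unions of boxes \cite{BK,AS}, but they assume noise-free labels, and they use membership queries or boxes of bounded dimension. Returning a monotone hypothesis under arbitrary noise is a problem in its own right, which Lange and Vasilyan \cite{LV} solved for monotone Boolean functions under the uniform distribution. Finally, even when a class can be learned efficiently, efficiency may require many more examples than its VC dimension suggests \cite{DLS}.

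In this paper, we answer both parts of the question affirmatively. We give a learner that makes no assumption on the distribution, uses the optimal number of examples up to a constant factor, runs in time polynomial in that number, and returns a monotone classifier. To our knowledge, no earlier method reaches excess risk $\varepsilon$ in time polynomial in $2^m$ and $1/\varepsilon$, even without the requirements of monotonicity and optimal sample size. We also show that no learner with such a running time can return Sugeno classifiers, under a standard complexity assumption. Thus one can efficiently predict as well as the best utilities do, although one cannot efficiently find them.

The learner replaces the truth values of decision rules by vectors, and the disjunction of rules by the linear span of these vectors. It builds on range trees \cite{Ben} and their analysis in high dimension \cite{Mon,BHM}, and on the theta body of a graph \cite{Lov,GLS}. Tardos \cite{Tar} used the theta function as an efficiently computable monotone function in circuit complexity. Analyzing a relaxation through its Rademacher complexity follows \cite{RS,BaM}.

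Section~\ref{sec:sugeno} recalls the Sugeno classifier, and Section~\ref{sec:results} states the two main theorems. The learning method is described in Section~\ref{sec:learning} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:ext} treats some extensions, and Section~\ref{sec:concl} concludes.

\section{The Sugeno Classifier}\label{sec:sugeno}

We write $[m]=\{1,\ldots,m\}$ and order $\mathbb{R}^m$ componentwise. ``Monotone'' means non-decreasing. All constants, including those hidden by $O(\cdot)$, are absolute. We often use the inequality $2^m\le(m+1)W$.

\subsection{Definition of the Classifier}

A capacity is a monotone set function $\mu:2^{[m]}\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu([m])=1$. It is $k$-maxitive if every value $\mu(A)$ is attained on a subset of $A$ with at most $k$ elements. The Sugeno integral of $\vec u\in[0,1]^m$ is
\[
S_\mu(\vec u)=\bigvee_{A\subseteq[m]}\Big(\mu(A)\wedge\bigwedge_{i\in A}u_i\Big).
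\]
The class $\mathcal H$ of \emph{Sugeno classifiers} consists of the maps
\[
h(\x)=\I\big(S_\mu(f_1(x_1),\ldots,f_m(x_m))\ge\beta\big),\qquad \x\in\mathbb{R}^m,
\]
where $\mu$ is any capacity, $\beta\in(0,1]$, and the utilities $f_i:\mathbb{R}\to[0,1]$ are arbitrary monotone functions.

The integral reaches $\beta$ exactly if the set of attributes with utility at least $\beta$ has capacity at least $\beta$. Hence, as in \cite{AH,BM},
\begin{equation}\label{eq:rep}
h(\x)=g\big(\{i: x_i\in E_i\}\big),
\end{equation}
where $g(A)=\I(\mu(A)\ge\beta)$ is a monotone Boolean function and $E_i=\{a:f_i(a)\ge\beta\}$ is an upward closed subset of $\mathbb{R}$. We call attribute $i$ \emph{satisfied} if $x_i\in E_i$.

\subsection{A Quadratic Consequence of Monotonicity}

To obtain $W$ instead of $2^m$ in the sample size, we need a quadratic constraint that all monotone $g$ obey. Let $\Delta$ be the Laplacian of the hypercube $2^{[m]}$, so that
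\[
u^\top\Delta u=\sum_{A}\sum_{i\notin A}\big(u(A\cup\{i\})-u(A)\big)^2 .
\]
Put $\Lambda=I+\Delta$ and $Q=\Lambda^{-1}$. The first part of the next lemma is the classical bound on the total influence of a monotone function (cf.\ \cite{BT}).

\begin{lemma}\label{lem:lap}
If $g:2^{[m]}\to\{0,1\}$ is monotone and $u\in\{g,1-g\}$, then $u^\top\Lambda u\le2(m+1)W$. Moreover, $Q_{AA}\le 2/(m+1)$ and $\sum_{A'}Q_{AA'}^2\le1$ for every $A$.
\end{lemma}

\begin{proof}
Each difference $g(A\cup\{i\})-g(A)$ is $0$ or $1$ and equals its square. Therefore
\[
u^\top\Delta u=\sum_A g(A)(2|A|-m)\le\sum_{j>m/2}(2j-m)\binom mj=m\binom{m-1}{\lfloor m/2\rfloor}\le mW,
\]
where we used $(2j-m)\binom mj=m\binom{m-1}{j-1}-m\binom{m-1}{j}$. Adding $u^\top u\le 2^m\le(m+1)W$ gives the first claim. The eigenvalues of $Q$ are $1/(1+2j)$, with multiplicities $\binom mj$. So $(Q^2)_{AA}\le1$, and by symmetry $Q_{AA}=2^{-m}\operatorname{tr}Q\le2^{-m}\sum_j\binom mj/(j+1)\le2/(m+1)$.
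\end{proof}

\section{The Complexity of Sugeno Classification}\label{sec:results}

The training data are drawn independently from an unknown distribution $\Prob$ on $\mathbb{R}^m\times\{0,1\}$, and the risk of a classifier is $R(h)=\Prob(h(\x)\ne y)$. Nothing is assumed about $\Prob$. In particular, attribute values may be tied, as is typical of ordinal data. Our algorithm accesses these values only by comparing two values of the same attribute, which we count as one step.

\begin{theorem}\label{thm:main}
There are a constant $C$ and a deterministic algorithm with the following properties. Given $n$ examples with $m$ attributes, it runs in time $(m+n)^{O(1)}$ and returns a monotone classifier $\hat h:\mathbb{R}^m\to\{0,1\}$ that can be evaluated in time $(m+n)^{O(1)}$. For every $\Prob$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R(\hat h)\le\inf_{h\in\mathcal H}R(h)+C\sqrt{\frac{W+\ln(1/\delta)}{n}}\;.
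\end{equation}
\end{theorem}

Since $\mathcal H$ shatters $W$ points \cite{AH}, every learner needs $\Omega((W+\ln(1/\delta))/\varepsilon^2)$ examples to guarantee excess risk $\varepsilon$, for $\varepsilon$ and $\delta$ below a small constant \cite[Thm.~5.2]{AB}. This holds whatever its running time and whatever classifiers it returns. So \eqref{eq:main} is optimal up to $C$.

The standard way to a bound of this kind is empirical risk minimization. For fixed sets $E_i$ in \eqref{eq:rep}, finding the best monotone $g$ is a maximum closure problem, which is solved by a minimum cut \cite{Pic}. Trying all $(n+1)^m$ essentially different choices of the $E_i$ gives a learner with running time $\phi(m)(1/\varepsilon)^{O(m)}$ for some function $\phi$. If the output has to lie in $\mathcal H$, the order of this exponent cannot be improved. Recall that the randomized Exponential Time Hypothesis (ETH) says that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$.

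\begin{theorem}\label{thm:hard}
Assume the randomized ETH, and let $\phi$ be a computable function. No algorithm running in time $\phi(m)(1/\varepsilon)^{o(m)}$ returns, with probability at least $2/3$, a Sugeno classifier in the form \eqref{eq:rep} of risk at most $\varepsilon$, for every distribution labeled without noise by a $2$-maxitive Sugeno classifier.
\end{theorem}

The returned classifier may use any capacity here. Theorem~\ref{thm:hard} does not follow from the known NP-hardness \cite{Bel}, which leaves room for a running time polynomial in $2^m$, the size of a capacity. Its proof is given in Appendix~\ref{app:hard}.

\section{The Learning Method}\label{sec:learning}

We split the data into three parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of equal size. Since this only affects $C$, we let $n$ denote the size of each part. The first part is used to transform the features, the second to learn a relaxed capacity, and the third to choose a threshold. We fix
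\[
\gamma=\frac1{40},\qquad \Gamma=2^{\gamma m},\qquad c=\frac{2}{1-2^{-\gamma}},
\]
and an integer constant $\lambda\ge2$ such that $1+c\lambda^{-\gamma}\le2^{\gamma/2}$.

\subsection{Feature Transformation}\label{sec:features}

This step ignores the labels. It builds a collection of sets from which every choice of utilities can be assembled cheaply. We call the instances in $\mathcal D_1$ \emph{sample points}, count them with multiplicity, and write $\Emp$ for their empirical distribution. A \emph{median} of finitely many weighted numbers is one of these numbers such that the strictly smaller ones and the strictly larger ones each carry at most half of the weight.

Let $O_i$ consist of $+\infty$ and the values of attribute $i$ at the sample points. A \emph{profile} is a vector $\vec t\in O_1\times\cdots\times O_m$, and we put $\theta_{\vec t}(\x)=\{i:x_i\ge t_i\}$. A \emph{region} $T$ is the set of all profiles with $l_i\le t_i\le r_i$ for all $i$, for given $l_i\le r_i$ in $O_i$. For $\x\in\mathbb{R}^m$, define
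\[
U_T(\x)=\{i:l_i\le x_i<r_i\},\qquad A_T(\x)=\{i:x_i\ge r_i\}.
\]
Then $\theta_{\vec t}(\x)\setminus U_T(\x)=A_T(\x)$ for all $\vec t\in T$. We call the attributes in $U_T(\x)$ \emph{undecided}. The first lemma shows that $O(m)$ bits of information about the profile decide most attributes of most sample points.

\begin{lemma}\label{lem:regions}
In time $(2^mn)^{O(1)}$, the profiles can be partitioned into $2^{O(m)}$ regions $T$, each of which satisfies
\[
\Phi(T):=\frac1n\sum_{\x\in\mathcal D_1}\lambda^{|U_T(\x)|}\le2^{m/2}.
\]
\end{lemma}

\begin{proof}
Start with the region of all profiles, for which $\Phi\le\lambda^m$. Split any region with $\Phi(T)>2^{m/2}$ as follows. Give the sample point $\x$ the weight $w(\x)=\lambda^{|U_T(\x)|}/(n\Phi(T))$. These weights sum to $1$, and $\sum_{\x}w(\x)\lambda^{-|U_T(\x)|}=1/\Phi(T)$. By Jensen's inequality,
\[
\sum_{\x}w(\x)|U_T(\x)|\ge\log_\lambda\Phi(T)>\eta m,\qquad\text{where }\eta=\frac1{2\log_2\lambda}.
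\]
So some attribute $i$ is undecided at sample points of total weight at least $\eta$. Let $a$ be a weighted median of their values $x_i$, and split $T$ according to whether $t_i\le a$ or $t_i>a$. Both halves are regions, because $l_i\le a<r_i$.

In the first half, $i$ stays undecided only at sample points with $x_i<a$, and in the second only at those with $x_i>a$. No attribute becomes newly undecided. In either half, $\Phi$ is therefore multiplied by at most $1-\frac\eta2(1-\frac1\lambda)\le1-\frac\eta4$. The recursion ends at depth $O(m)$.
\end{proof}

Now fix one of these regions $T$. We resolve the undecided attributes by a variant of the range tree \cite{Ben}. A \emph{block} is a product of $m$ subsets of $\mathbb{R}$, each an interval or the complement of an interval.

Let $B$ be a block that contains a sample point and whose $i$th factor is an interval. The \emph{search tree} of $B$ in direction $i$ has root $B$. At a node $B'$, let $a$ be a median of the values $x_i$ of the sample points in $B'$, all with equal weight. The node has
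\begin{itemize}
\item an \emph{upper part} $B'\cap\{x_i\ge a\}$ and a \emph{lower part} $B'\cap\{x_i\le a\}$;
\item a left child $B'\cap\{x_i<a\}$ and a right child $B'\cap\{x_i>a\}$, where a child without sample points is omitted.
\end{itemize}
A profile $\vec t$ walks down from the root. If $t_i\le a$, it \emph{selects} the upper part and moves left. Otherwise it selects the lower part and moves right. It stops when the child is missing.

For each $U\subseteq[m]$ such that the block $B_U=\{\x:U_T(\x)=U\}$ contains a sample point, start with the list consisting of $B_U$. For each $i\in U$ in turn, replace every block in the list by all parts of its search tree in direction $i$. The entries of the final lists are called \emph{pieces}. Entries that arise in different ways count as different pieces. For a piece $p$, let $B_p$ be its block, let $D_p\subseteq U$ be the set of directions in which an upper part was taken, and let $\pi_p=\Emp(B_p)$. Every part contains a sample point, so $\pi_p\ge1/n$. A profile \emph{selects} $p$ if it selects each of the $|U|$ parts that led to $p$.

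\begin{lemma}\label{lem:pieces}
Let $\vec t\in T$. The blocks of the pieces selected by $\vec t$ are pairwise disjoint and cover the sample points. If $p$ is selected, then $\theta_{\vec t}(\x)=A_T(\x)\cup D_p$ for all $\x\in B_p$. Moreover,
\begin{equation}\label{eq:sums}
\sum_{p\text{ selected by }\vec t}\pi_p^{\gamma}\le\Gamma
\qquad\text{and}\qquad
\sum_{\text{all }p}\pi_p^{1+\gamma}\le\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Each node on the walk of $\vec t$ is the disjoint union of the selected part and the (possibly omitted) child to which $\vec t$ moves. We have $x_i\ge t_i$ throughout a selected upper part, and $x_i<t_i$ throughout a selected lower part. As the blocks $B_U$ are disjoint and cover the sample points, the first two claims follow.

The search tree of $B$ has at most $2^d$ nodes of depth $d$. Each has empirical mass at most $2^{-d}\Emp(B)$, and at most one part of each depth is selected. Summing geometric series gives
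\[
\sum_{\text{selected parts }B''}\Emp(B'')^\gamma\le c\,\Emp(B)^\gamma,
\qquad
\sum_{\text{all parts }B''}\Emp(B'')^{1+\gamma}\le c\,\Emp(B)^{1+\gamma}.
\]
Hence both sums in \eqref{eq:sums} are at most $\sum_Uc^{|U|}\Emp(B_U)^\gamma$. Lemma~\ref{lem:regions} gives $\Emp(B_U)\le2^{m/2}\lambda^{-|U|}$, so this is at most $2^{\gamma m/2}(1+c\lambda^{-\gamma})^m\le\Gamma$.
\end{proof}

In particular, there are at most $\Gamma n^{1+\gamma}$ pieces, and a profile selects at most $\Gamma n^\gamma$ of them. The lists only grow, so the construction takes time $(2^mn)^{O(1)}$.

\subsection{Learning the Capacity}\label{sec:sdp}

We keep the region $T$ fixed. For a piece $p$ and $A\subseteq[m]$, let
\[
B_{p,A}=\{\x\in B_p:A_T(\x)\cup D_p=A\}.
\]
For fixed $p$, these sets partition $B_p$. Each of them is a \emph{box}, that is, a product of intervals. A \emph{rule} is a triple $(p,A,y)$ with $B_{p,A}\neq\emptyset$ and $y\in\{0,1\}$. It stands for ``if $\x\in B_{p,A}$ then predict $y$'', and is called positive if $y=1$ and negative otherwise. The following pairs are said to be in \emph{conflict}:
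\begin{itemize}
\item two different pieces whose blocks intersect;
\item two different rules whose boxes intersect;
\item a positive rule with box $B$ and a negative rule with box $B'$, if $\x\le\x'$ for some $\x\in B$ and $\x'\in B'$.
\end{itemize}
Conflicts can be recognized by comparing endpoints.

We introduce a vector $v_0$, and a vector $v_\alpha$ for every index $\alpha$ that is a piece $p$, a pair $(A,y)\in2^{[m]}\times\{0,1\}$, or a rule $(p,A,y)$. Let $\omega_p$ be the integer power of two with $\pi_p^\gamma/\Gamma\le\omega_p<2\pi_p^\gamma/\Gamma$. The set $\mathcal K_T$ consists of the Gram matrices $X$ of all systems of vectors such that
\begin{align}
&\|v_0\|=1\quad\text{and}\quad\ip{v_0}{v_\alpha}=\|v_\alpha\|^2&&\text{for all }\alpha,\label{eq:c1}\\
&\ip{v_\alpha}{v_{\alpha'}}=0&&\text{for all }\alpha,\alpha'\text{ in conflict},\label{eq:c2}\\
&\|v_{p,A,y}\|^2=\ip{v_p}{v_{A,y}}\le\|v_p\|^2&&\text{for all rules }(p,A,y),\label{eq:c3}\\
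&\textstyle\sum_p\omega_p\|v_p\|^2\le2,\label{eq:c4}\\
&\textstyle\sum_{A,A'}\Lambda_{AA'}\ip{v_{A,y}}{v_{A',y}}\le2(m+1)W&&\text{for }y\in\{0,1\}.\label{eq:c5}
\end{align}
Constraints \eqref{eq:c1} and \eqref{eq:c2} describe the theta body of the conflict graph \cite{GLS}. We use one consequence of them. Let $J$ be a set of pairwise conflicting indices and $u=\sum_{\alpha\in J}v_\alpha$. Then $\ip{v_0-u}{v_\alpha}=0$ for all $\alpha\in J$, so $u$ is the orthogonal projection of $v_0$ onto the span of these vectors. Thus
\begin{equation}\label{eq:clique}
\sum_{\alpha\in J}\|v_\alpha\|^2=\big\|\operatorname{proj}_{\operatorname{span}\{v_\alpha:\alpha\in J\}}v_0\big\|^2\le1 .
\end{equation}

The support that $X$ gives to the label $y$ at the instance $\x$ is
\[
F_X(\x,y)=\sum_{p,A:\ \x\in B_{p,A}}\|v_{p,A,y}\|^2 .
\]
It is linear in $X$, and it lies in $[0,1]$ by \eqref{eq:clique}. The learner solves the semidefinite program
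\begin{equation}\label{eq:sdp}
\operatorname*{maximize}_{X\in\mathcal K_T}\ \sum_{(\x,y)\in\mathcal D_2}F_X(\x,y).
\end{equation}
More precisely, it computes a rational matrix $X_T\in\mathcal K_T$ whose value is within $1$ of the maximum. This takes time $(2^mn)^{O(1)}$ (see Appendix~\ref{app:sdp}). The program relaxes the joint choice of a profile in $T$ and a capacity, in the following sense.

\begin{lemma}\label{lem:feasible}
Let $\vec t\in T$, and let $g:2^{[m]}\to\{0,1\}$ be monotone. There is $X\in\mathcal K_T$ such that $F_X(\x,y)=\I(g(\theta_{\vec t}(\x))=y)$ whenever $\x$ lies in the block of a piece selected by $\vec t$.
\end{lemma}

\begin{proof}
Take the one-dimensional vectors $v_0=1$, $v_p=\I(\vec t\text{ selects }p)$, $v_{A,y}=\I(g(A)=y)$, and $v_{p,A,y}=v_pv_{A,y}$. Constraints \eqref{eq:c1} and \eqref{eq:c3} are immediate, \eqref{eq:c4} follows from \eqref{eq:sums}, and \eqref{eq:c5} follows from Lemma~\ref{lem:lap}. By Lemma~\ref{lem:pieces}, the selected blocks are disjoint, the boxes of the rules with $v_{p,A,y}=1$ partition their union, and $g\circ\theta_{\vec t}$ equals $y$ on the box of such a rule. Since $g\circ\theta_{\vec t}$ is monotone, no two of these rules are in conflict. This proves \eqref{eq:c2} and the formula for $F_X$.
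\end{proof}

\subsection{Aggregating the Rules}\label{sec:span}

The function $F_X(\cdot,1)$ need not be monotone. To obtain a monotone score, say that a positive rule \emph{fires} at $\x$ if its box contains a point $\vec z\le\x$. Define
\begin{equation}\label{eq:score}
\mathcal V(\x)=\operatorname{span}\{v_{p,A,1}:(p,A,1)\text{ fires at }\x\},
\qquad
H_X(\x)=\big\|\operatorname{proj}_{\mathcal V(\x)}v_0\big\|^2 .
\end{equation}
For one-dimensional vectors, this is an ordinary disjunction of monotone rules. In general, the disjunction is taken in the lattice of subspaces. The value $H_X(\x)$ is computed exactly from $X$ by solving the normal equations of the projection.

\begin{lemma}\label{lem:score}
For every $X\in\mathcal K_T$, the function $H_X:\mathbb{R}^m\to[0,1]$ is monotone, and
\[
|H_X(\x)-y|\le1-F_X(\x,y)\qquad\text{for all }\x\in\mathbb{R}^m,\ y\in\{0,1\}.
\]
\end{lemma}

\begin{proof}
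If $\x\le\x'$, then $\mathcal V(\x)\subseteq\mathcal V(\x')$, which gives monotonicity. Let $\mathcal V_y$ be the span of the vectors $v_{p,A,y}$ with $\x\in B_{p,A}$. By \eqref{eq:clique}, the projection of $v_0$ onto $\mathcal V_y$ has squared length $F_X(\x,y)$. As $\mathcal V_1\subseteq\mathcal V(\x)$, we get $H_X(\x)\ge F_X(\x,1)$. Every positive rule that fires at $\x$ is in conflict with every negative rule whose box contains $\x$. So $\mathcal V_0$ is orthogonal to $\mathcal V(\x)$, and $H_X(\x)+F_X(\x,0)\le\|v_0\|^2=1$.
\end{proof}

This inequality holds at every point of $\mathbb{R}^m$. It therefore suffices to prove a generalization bound for the functions $F_X$, which are linear in $X$.

\subsection{Learning the Threshold}

The learner carries out the above steps for every region $T$ of Lemma~\ref{lem:regions}. Among the classifiers
\[
h_{T,\beta}(\x)=\I\big(H_{X_T}(\x)\ge\beta\big),\qquad\beta\in[0,2],
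\]
it returns one with the fewest errors on $\mathcal D_3$. This rounding step is the one of \cite{KKMS}. For each $T$, it is enough to try $\beta=2$ and the values of $H_{X_T}$ on $\mathcal D_3$. The result $\hat h$ is monotone, and both learning and evaluation take time $(2^mn)^{O(1)}$.

\section{Complexity of the Relaxation}\label{sec:analysis}

Program \eqref{eq:sdp} can have far more variables than there are examples. In this section, we show that its statistical complexity is nevertheless of order $W$. For $V\subseteq\mathbb{R}^m$, we write $\Prob(V)$ for the probability that $\x\in V$.

\subsection{The Probabilities of the Pieces}

We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Thm.~5.1]{BBL}. If a family of sets has at most $\Pi$ traces on any $2n$ points, then with probability at least $1-\delta$ all its members satisfy $\Prob(V)-\Emp(V)\le2\sqrt{b\,\Prob(V)}$, where $b=\ln(4\Pi/\delta)/n$. This implies
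\begin{equation}\label{eq:vc}
\Prob(V)\le2\Emp(V)+4\ln(4\Pi/\delta)/n .
\end{equation}
For sufficiently large constants $C_0$ and $C_1\ge1$, put
\[
\tau=\frac{C_0\,m\ln(2n)}{n},\qquad\kappa=\frac{4\ln(1/\delta)}{n},\qquad q_p=C_1m\,\pi_p^{1-\gamma}.
\]

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$ over $\mathcal D_1$, the following statements hold.
\begin{itemize}
\item[(a)] If $V$ or its complement is a union of $k\ge1$ blocks, then $\Prob(V)\le2\Emp(V)+k\tau+\kappa$.
\item[(b)] For each region, there is a set $G\subseteq\mathbb{R}^m$ with $\Prob(G)\ge1-2\kappa$ such that $\Prob(B_p\cap G)\le q_p$ for all its pieces $p$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $k$, the sets in (a) have at most $2(2(2n+1)^2)^{mk}$ traces on $2n$ points. Applying \eqref{eq:vc} with $2^{-k}\delta$ in place of $\delta$, for all $k$, gives (a).

We deduce (b) from (a). Start with $G=\mathbb{R}^m$. As long as some piece has $\Prob(B_p\cap G)>4\pi_p+2\tau$, remove $B_p$ from $G$. If $k\ge1$ blocks are removed, their union $V$ satisfies $\Prob(V)>4\Emp(V)+2k\tau$. Then (a) gives $\Prob(V)\le\Prob(V)/2+\kappa$, that is, $\Prob(V)\le2\kappa$. Finally, $4\pi_p+2\tau\le q_p$, because $\ln(2n)/n=O(n^{\gamma-1})$ and $\pi_p\ge1/n$.
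\end{proof}

\subsection{The Rademacher Bound}

The next proposition is the central estimate. In its main case, we use the Cauchy--Schwarz inequality to eliminate the vectors $v_{A,y}$ that represent the capacity, a device familiar from the refutation of random constraint systems (cf.\ \cite{BaM}). What remains is a sum over pairs of examples. Its diagonal is controlled by the conflicts and yields the term $W$. Its off-diagonal part carries the cost of the unknown utilities, and it is small because two independent examples rarely have similar sets $A$.

\begin{proposition}\label{prop:rad}
Fix $\mathcal D_1$ such that the statements of Lemma~\ref{lem:sample} hold, and fix a region $T$. Let $(\x^{(j)},y^{(j)})$, $j\in[n]$, be the examples in $\mathcal D_2$, and let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs. Then
\[
\E\sup_{X\in\mathcal K_T}\sum_{j=1}^n\sigma_jF_X(\x^{(j)},y^{(j)})\le O\big(\sqrt{Wn}\big)+2\kappa n .
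\]
\end{proposition}

\begin{proof}
As $F_X\in[0,1]$, the examples outside the set $G$ of Lemma~\ref{lem:sample} contribute at most $2\kappa n$. We treat the other examples separately for the two labels. Fix $y$, and define
\[
I^{(j)}_{p,A}=\I\big(y^{(j)}=y,\ \x^{(j)}\in B_{p,A}\cap G\big),\qquad
s_{p,A}=\E I^{(j)}_{p,A},\qquad
Y_{p,A}=\sum_j\sigma_jI^{(j)}_{p,A}.
\]
Let $z_{p,A}=\|v_{p,A,y}\|^2$, and $z_{p,A}=0$ if $B_{p,A}$ is empty. We have to show that
\[
\E\sup_X\sum_{p,A}z_{p,A}Y_{p,A}=O\big(\sqrt{Wn}\big).
\]
By \eqref{eq:c1}, \eqref{eq:c3}, \eqref{eq:c4} and the choice of $G$,
\begin{equation}\label{eq:facts}
0\le z_{p,A}\le\|v_p\|^2\le1,\qquad\sum_p\pi_p^\gamma\|v_p\|^2\le2\Gamma,\qquad\sum_As_{p,A}\le q_p .
\end{equation}

Call a piece \emph{small} if $\pi_p<4^{-m}$, and \emph{large} otherwise. Large pieces have $\pi_p^{-\gamma}\le\Gamma^2$. With $L=2C_1m\Gamma^5=2C_1m2^{m/8}$, it follows from \eqref{eq:facts} and \eqref{eq:sums} that
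\begin{equation}\label{eq:large}
\sum_{p\text{ large}}\|v_p\|^2\le2\Gamma^3\le L,\qquad
\sum_{p\text{ large}}q_p\le C_1m\Gamma^4\sum_p\pi_p^{1+\gamma}\le L .
\end{equation}
Put $\nu(A)=\sum_{p\text{ large}}s_{p,A}$, so that $\sum_A\nu(A)\le L$. Let $\rho=2^{-m/2}$, and call $A$ \emph{heavy} if $\nu(A)>\rho$ and \emph{light} otherwise. None of these notions depends on $X$ or $\mathcal D_2$. We split the pairs $(p,A)$ into three cases. Within each case, all sums are restricted to the pieces and sets of that case.

\medskip\noindent
(1) \emph{Small pieces, all sets.} By H\"older's inequality and \eqref{eq:facts},
\[
\sum_{p,A}z_{p,A}Y_{p,A}
\le\Big(\sum_{p,A}\pi_p^\gamma z_{p,A}^{4/3}\Big)^{3/4}\Big(\sum_{p,A}\pi_p^{-3\gamma}Y_{p,A}^4\Big)^{1/4}
\le\big(2^{m+1}\Gamma\big)^{3/4}\Big(\sum_{p,A}\pi_p^{-3\gamma}Y_{p,A}^4\Big)^{1/4}.
\]
We have $\E Y_{p,A}^4\le ns_{p,A}+3n^2s_{p,A}^2$. Since $nq_p\ge n\pi_p\ge1$, this gives $\sum_A\E Y_{p,A}^4\le4n^2q_p^2$. Therefore, by \eqref{eq:sums},
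\[
\E\sum_{p,A}\pi_p^{-3\gamma}Y_{p,A}^4\le4C_1^2m^2n^2\sum_p\pi_p^{2-5\gamma}\le4C_1^2m^2n^2\,\Gamma\,4^{-(1-6\gamma)m}.
\]
By Jensen's inequality, this case contributes $O(\sqrt{mn}\,2^{(1/4+4\gamma)m})$. As $1/4+4\gamma=0.35<1/2$, this is $O(\sqrt{Wn})$.

\medskip\noindent
(2) \emph{Large pieces, heavy sets.} There are at most $L/\rho$ heavy sets. Hence $\sum_{p,A}z_{p,A}^2\le L^2/\rho$ by \eqref{eq:facts} and \eqref{eq:large}. Moreover, $\E\sum_{p,A}Y_{p,A}^2=n\sum_{p,A}s_{p,A}\le nL$. By the Cauchy--Schwarz inequality, this case contributes at most
\[
\sqrt{nL^3/\rho}=O\big(m^{3/2}2^{7m/16}\sqrt n\big)=O\big(\sqrt{Wn}\big).
\]

\medskip\noindent
(3) \emph{Large pieces, light sets.} Let $w_A=\sum_pY_{p,A}v_p$ for light $A$, and $w_A=0$ for heavy $A$. We apply \eqref{eq:c3}, then the Cauchy--Schwarz inequality for the dual pair of quadratic forms $\Lambda$ and $Q$ on the whole hypercube, and then \eqref{eq:c5}. This gives
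\begin{equation}\label{eq:cs}
\sum_{p,A}z_{p,A}Y_{p,A}=\sum_A\ip{v_{A,y}}{w_A}\le\sqrt{2(m+1)W\,Z_X},
\qquad Z_X=\sum_{A,A'}Q_{AA'}\ip{w_A}{w_{A'}} .
\end{equation}
Expanding $w_A$, we obtain
\[
Z_X=\sum_{j,j'}\sigma_j\sigma_{j'}\sum_{p,p'}\ip{v_p}{v_{p'}}\,\psi_{pp'}(j,j'),
\qquad
\psi_{pp'}(j,j')=\sum_{A,A'}Q_{AA'}I^{(j)}_{p,A}I^{(j')}_{p',A'} .
\]
The sum defining $\psi_{pp'}(j,j')$ has at most one nonzero term, because the boxes $B_{p,A}$ of a piece are disjoint.

Consider first the terms with $j=j'$. Here $\psi_{pp'}(j,j)=0$ unless $\x^{(j)}\in B_p\cap B_{p'}$. In that case, either $p\ne p'$ and $\ip{v_p}{v_{p'}}=0$, or $p=p'$ and only $A=A'$ can contribute. By Lemma~\ref{lem:lap} and \eqref{eq:clique}, these terms sum to at most
\[
\sum_j\frac2{m+1}\sum_{p:\ \x^{(j)}\in B_p}\|v_p\|^2\le\frac{2n}{m+1}.
\]

For the terms with $j\ne j'$, put $\Xi_{pp'}=\sum_{j\ne j'}\sigma_j\sigma_{j'}\psi_{pp'}(j,j')$. This matrix does not depend on $X$. By \eqref{eq:large}, we have $\sum_{p,p'}\ip{v_p}{v_{p'}}^2\le L^2$. So these terms sum to at most $L\|\Xi\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. The products $\sigma_j\sigma_{j'}$ with $j<j'$ are orthonormal, and different examples are independent. Hence
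\[
\E\,\Xi_{pp'}^2=\sum_{j<j'}\E\big(\psi_{pp'}(j,j')+\psi_{pp'}(j',j)\big)^2\le2n^2\sum_{A,A'}Q_{AA'}^2\,s_{p,A}\,s_{p',A'} .
\]
Summing over $p$ and $p'$, and using $\nu(A')\le\rho$ and Lemma~\ref{lem:lap}, we get
\[
\E\|\Xi\|_F^2\le2n^2\sum_{A,A'}Q_{AA'}^2\,\nu(A)\nu(A')\le2n^2\rho L .
\]
Thus $\E\sup_XZ_X\le 2n/(m+1)+n\sqrt{2\rho L^3}$. Since $\rho L^3=O(m^32^{-m/8})$, this is $O(n/(m+1))$. By \eqref{eq:cs} and Jensen's inequality, the third case also contributes $O(\sqrt{Wn})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $n<W$, then \eqref{eq:main} is trivial for large $C$, and the learner returns a constant classifier. Otherwise $2^m\le(m+1)n$, so the method of Section~\ref{sec:learning} takes time $(m+n)^{O(1)}$. Its output is monotone by Lemma~\ref{lem:score}. It remains to bound the risk. Put $\varepsilon_n=\sqrt{(W+\ln(1/\delta))/n}$. We may assume $\varepsilon_n\le1$, so that $\kappa\le4\varepsilon_n$.

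Fix $h^*\in\mathcal H$ with $R(h^*)\le\inf_{h\in\mathcal H}R(h)+1/n$, and let $g$ and $E_1,\ldots,E_m$ represent it as in \eqref{eq:rep}. Fix $\mathcal D_1$ such that the statements of Lemma~\ref{lem:sample} hold. Let $t_i$ be the least element of $O_i\cap E_i$, or $+\infty$ if there is none. Let $T$ be the region containing $\vec t$, and let $X^*\in\mathcal K_T$ be given by Lemma~\ref{lem:feasible}. All these objects are independent of $\mathcal D_2$.

The classifiers $h^*$ and $g\circ\theta_{\vec t}$ agree outside the $m$ blocks $\{\x:x_i\in E_i,\ x_i<t_i\}$, which contain no sample point. The at most $\Gamma n^\gamma$ blocks selected by $\vec t$ contain all sample points. Two applications of Lemma~\ref{lem:sample}(a) give
\begin{equation}\label{eq:approx}
\E\big[1-F_{X^*}(\x,y)\big]\le R(h^*)+(m+\Gamma n^\gamma)\tau+2\kappa\le R(h^*)+O(\varepsilon_n).
\end{equation}
Here we used $m^2\Gamma=O(\sqrt W)$ and $n^\gamma\ln(2n)=O(\sqrt n)$.

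Next we use the standard Rademacher bound \cite[Thm.~3.3]{MRT}. For a class of $[0,1]$-valued functions $f$, with probability at least $1-\delta$, no expectation exceeds its empirical mean by more than
\[
\frac2n\,\E\sup_f\sum_j\sigma_jf(\x^{(j)},y^{(j)})+\sqrt{\frac{\ln(1/\delta)}{2n}}\,.
\]
For the class $\{1-F_X:X\in\mathcal K_T\}$, this is $O(\varepsilon_n)$, by Proposition~\ref{prop:rad} and the symmetry of the signs. By Hoeffding's inequality, with probability at least $1-\delta$, the empirical mean of $1-F_{X^*}$ on $\mathcal D_2$ exceeds its expectation by at most $\varepsilon_n$. Since $X_T$ solves \eqref{eq:sdp} up to $1$, Lemma~\ref{lem:score} and \eqref{eq:approx} yield
\[
\int_0^1R(h_{T,\beta})\,d\beta=\E\,|H_{X_T}(\x)-y|\le\E\big[1-F_{X_T}(\x,y)\big]\le R(h^*)+O(\varepsilon_n).
\]
So one of the candidates $h_{T,\beta}$ has risk at most $R(h^*)+O(\varepsilon_n)$.

Finally, condition on $\mathcal D_1$ and $\mathcal D_2$. For any region $T'$ and $\beta\in[0,2]$, the classifier $h_{T',\beta}$ errs exactly if the real random variable $H_{X_{T'}}(\x)+2y$ lies in $[\beta,\beta+2)$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, its empirical distribution function on $\mathcal D_3$ is uniformly within $b$ of the true one, except with probability $2e^{-2nb^2}$. There are $2^{O(m)}$ regions, and $m\le W$. So with probability at least $1-\delta$, the error rates of all candidates on $\mathcal D_3$ are within $O(\varepsilon_n)$ of their risks. Altogether, $R(\hat h)\le R(h^*)+O(\varepsilon_n)$ with probability at least $1-4\delta$. Replacing $\delta$ by $\delta/4$ completes the proof.\qed

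\section{Extensions}\label{sec:ext}

\subsection{Unknown Directions}

One may not know whether larger or smaller values of an attribute are better. In \cite{AH}, these directions are guessed in a preprocessing step. Here, we can run the method for all $2^m$ choices of directions and let $\mathcal D_3$ decide among all candidates. There are still $2^{O(m)}$ scores to compare, so the proof is unchanged. Thus \eqref{eq:main} also holds with the infimum taken over all directions, and $\hat h$ is monotone with respect to the chosen ones.

\subsection{Ordinal Classification}

An extension to ordered classes is listed as future work in \cite{AH}. Let the labels lie in $\{0,\ldots,K\}$, and let $\mathcal S$ consist of the maps $s:\mathbb{R}^m\to\{0,\ldots,K\}$ with $\I(s\ge k)\in\mathcal H$ for all $k\in[K]$. This class contains every Sugeno integral of monotone utilities cut at $K$ thresholds. Under the normalized absolute loss, the number of classes does not affect the rate.

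\begin{corollary}
From $n$ examples, one can compute in time $K(m+n)^{O(1)}$ a monotone map $\hat s:\mathbb{R}^m\to\{0,\ldots,K\}$ such that, with probability at least $1-\delta$,
\[
\frac{\E|\hat s(\x)-y|}{K}\le\inf_{s\in\mathcal S}\frac{\E|s(\x)-y|}{K}+C\sqrt{\frac{W+2\ln(2/\delta)}{n}}\;.
\]
\end{corollary}

\begin{proof}
For each $k\in[K]$, apply Theorem~\ref{thm:main} to the same data with the labels $\I(y\ge k)$. Let $\hat h_k$ be the result, let $Z_k$ be the positive part of its excess risk, and put $\hat s=\sum_k\hat h_k$. We have
\[
|\hat s-y|\le\sum_k|\hat h_k-\I(y\ge k)|,\qquad |s-y|=\sum_k|\I(s\ge k)-\I(y\ge k)| .
\]
So the normalized excess loss of $\hat s$ is at most the average $\bar Z$ of the $Z_k$. The algorithm does not depend on $\delta$, and hence $nZ_k^2/C^2-W$ exceeds any $u>0$ with probability at most $e^{-u}$. It follows that $\E\exp\big((nZ_k^2/C^2-W)/2\big)\le2$. By convexity, the same holds for $\bar Z$, and Markov's inequality gives the claim.
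\end{proof}

\subsection{Rule Sets for Noise-Free Data}

Without noise, the barrier of Theorem~\ref{thm:hard} can be passed with ordinary rule sets. By a \emph{monotone rule} we mean a conjunction of conditions of the form $x_i\ge a$ or $x_i>a$.

\begin{proposition}\label{prop:rules}
If the labels are given by some $h^*\in\mathcal H$, one can compute from $n$ examples, in time $(2^mn)^{O(1)}$, a disjunction of at most $k=2^m\Gamma n^\gamma(1+\ln n)$ monotone rules whose risk is $O((km\ln(2n)+\ln(1/\delta))/n)$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Use all examples as $\mathcal D_1$. The upward closure of a box is a monotone rule. Take the upward closures of all nonempty boxes $B_{p,A}$ of all regions, and discard those that contain a negative example. Define $g$ and $\vec t$ from $h^*$ as in the proof of Theorem~\ref{thm:main}. The monotone classifier $g\circ\theta_{\vec t}$ labels all examples correctly. So the closures of the at most $2^m\Gamma n^\gamma$ boxes with $p$ selected by $\vec t$ and $g(A)=1$ are not discarded, and they cover the positive examples. The greedy algorithm for set cover therefore finds a cover by at most $k$ of the remaining rules. Their disjunction makes no training error. Now apply \eqref{eq:vc} to the sets on which a disjunction of at most $k$ rules differs from $h^*$, which have at most $(2n+1)^{mk}$ traces on $2n$ points.
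\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that unknown utilities are no obstacle to efficient prediction with the Sugeno integral. A monotone classifier that competes with the best Sugeno classifier can be computed in polynomial time from the optimal number of examples, under every distribution. Returning the utilities themselves, in contrast, requires an exponent that grows linearly with the number of attributes, assuming the randomized ETH. These results are theoretical, and we report no experiments. Several questions remain open:

\begin{itemize}
\item The exponent of our running time is a very large constant, mainly because of Lemma~\ref{lem:regions}. The method is not practical as it stands. Can the same rate be reached with a small exponent?
\item The score \eqref{eq:score} is monotone but harder to read than a rule set. We do not know whether a small rule set, as in Proposition~\ref{prop:rules}, can be found efficiently under arbitrary noise.
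\item Our bound is optimal for unrestricted capacities. For $k$-maxitive capacities with small $k$, far fewer examples suffice in principle. Is their optimal rate attainable in time polynomial in $2^m$ and $n$?
\end{itemize}

\appendix

\section{Hardness of Finding a Sugeno Classifier}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Under the ETH, one cannot decide in time $\phi(k)N^{o(k)}$, for any computable $\phi$, whether a graph on $[N]$ has a clique of size $k$ \cite{CHKX}. The reduction proving this is deterministic, so the randomized ETH gives the same bound for randomized algorithms.

Given such a graph, we use $m=2k+1$ attributes, named $a_1,b_1,\ldots,a_k,b_k$ and $e$. We create the following examples, in which all unspecified attributes are $0$.
\begin{itemize}
\item[(i)] For $i\in[k]$, a positive example with $(a_i,b_i)=(N+1,N+1)$.
\item[(ii)] For $i\in[k]$ and $u\in\{0,\ldots,N\}$, a negative example with $(a_i,b_i)=(u+1,N+1-u)$.
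\item[(iii)] A negative example with $e=1$.
\item[(iv)] For $i<j$ and all $u,u'\in[N]$ that are equal or non-adjacent, a positive example with $e=1$, $(a_i,b_i)=(u,N+1-u)$, and $(a_j,b_j)=(u',N+1-u')$.
\end{itemize}

Suppose that $u_1,\ldots,u_k$ form a clique. Let $a_i$ be satisfied if its value exceeds $u_i$, let $b_i$ be satisfied if its value exceeds $N+1-u_i$, and let $e$ be satisfied if its value is positive. Put $\mu(A)=1$ if $A$ contains at least two of $a_i,b_i,e$ for some $i$, and $\mu(A)=0$ otherwise. This capacity is $2$-maxitive. An example of type (i) satisfies $a_i$ and $b_i$. An example of type (ii) or (iii) satisfies exactly one attribute. In an example of type (iv), we have $u\ne u_i$ or $u'\neq u_j$, so it satisfies $e$ and at least one further attribute. Hence a $2$-maxitive Sugeno classifier, with $0/1$ utilities and $\beta=1$, labels all examples correctly.

Conversely, let any classifier of the form \eqref{eq:rep} label all examples correctly, and fix $i$. Example (i) and example (ii) with $u=0$ differ only in $a_i$. So the value $N+1$ satisfies $a_i$ and the value $1$ does not. Let $u_i\in[N]$ be the largest integer that does not satisfy $a_i$. Example (ii) with $u=u_i$ satisfies $a_i$. It cannot satisfy $b_i$, since it would then satisfy the same attributes as example (i). Thus the pair of values $(u_i,N+1-u_i)$, like the pair $(0,0)$, satisfies neither $a_i$ nor $b_i$. If $u_i$ and $u_j$ were equal or non-adjacent for some $i<j$, then example (iv) with $(u,u')=(u_i,u_j)$ would satisfy the same attributes as example (iii), although their labels differ. So $u_1,\ldots,u_k$ form a clique.

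We finish by the argument of Pitt and Valiant \cite{PV}. There are $M=O(k^2N^2)$ examples. Run the learner, for at most its promised time, on the uniform distribution over them with $\varepsilon=1/(2M)$. Read $u_1,\ldots,u_k$ from its output, and accept if they are defined and form a clique. If the graph has a clique of size $k$, then with probability at least $2/3$ the output labels all examples correctly, and we accept. Otherwise we never accept. A learner with running time $\phi(m)(1/\varepsilon)^{o(m)}$ would thus decide the clique problem in time $\phi'(k)N^{o(k)}$ for a computable $\phi'$.
\end{proof}

\section{Solving the Semidefinite Program}\label{app:sdp}

Lemma~\ref{lem:score} needs the orthogonality relations \eqref{eq:c2} to hold exactly. We use the following guarantee of the ellipsoid method \cite{GLS}, in the form stated in \cite[Thm.~1.1]{dKV}. Suppose that a rational semidefinite program has a known rational feasible point, and that within the affine space of its equations the feasible set lies between balls of radii $r$ and $r'$ around this point. Then an exactly feasible rational point whose value is within $1$ of the optimum can be found in time polynomial in the input size and $\log(r'/r)$.

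All coefficients of \eqref{eq:sdp} are rational numbers with $O(m+\log n)$ bits. The order of $X$ is $d=O(2^m\Gamma n^{1+\gamma})$, and the entries of feasible matrices lie in $[-1,1]$. Apart from $X_{00}=1$, each equation in \eqref{eq:c1}--\eqref{eq:c3} sets one off-diagonal entry equal to zero or to a diagonal entry, and different equations concern different off-diagonal entries.

Let $\zeta=1/(4d)$. Define $X^\circ$ by giving the diagonal entries of pieces and of pairs $(A,y)$ the value $\zeta^2$, and those of rules the value $\zeta^4$. Fill in the entries forced by the equations, and set all others to zero. After rescaling $X^\circ$ to unit diagonal, its off-diagonal entries lie in $[0,\zeta]$. By diagonal dominance, $X^\circ\succeq\frac34\zeta^4I$. The inequalities in \eqref{eq:c3} have slack at least $\zeta^2/2$. Those in \eqref{eq:c4} and \eqref{eq:c5} have slack at least $1$, because $\omega_p\le2$ and $(m+1)2^m\le d^2$. Hence we may take $r=d^{-O(1)}$ and $r'=2d$, and $X_T$ is found in time $(2^mn)^{O(1)}$.

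\end{document}
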